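# The Price of Symmetry in the PAC-Bayesian Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear classifiers with a zero-mean Gaussian prior, every posterior can be traded for a mixture of point-symmetric ones. On every example the Gibbs error grows by at most a factor $1+\varepsilon$, and the average relative entropy grows by a factor $O(\varepsilon^{-2}\log(2/\varepsilon))$, whatever the dimension. If only the empirical error has to be matched, and it is bounded away from zero, the worst-case factor has exact order $1/\varepsilon$.

## 1 Symmetric posteriors

McAllester's PAC-Bayesian theorem [13] has one awkward feature. It speaks about the randomized Gibbs classifier, while predictions are usually made by the Bayes classifier, the sign of the posterior mean. Seeger [15] closes his account of the theorem with an observation, credited to Opper, which bridges this gap. Under a *symmetric* posterior the Bayes classifier is the majority vote, so its error is at most twice the Gibbs error. However, the posteriors which minimize the bound are in general skew. We ask how much of the theorem's strength is lost by insisting on symmetry.

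Consider inputs $x\in\mathbb R^n$, labels $t\in\{-1,+1\}$ and discriminants $\langle w,x\rangle$. An example enters only through $z=tx$, and the zero-one loss is $l(w,z)=\mathbf 1\{\langle w,z\rangle\le0\}$. For a distribution $Q$ over $w$ and a sample $S=\{z_1,\dots,z_m\}$, put $l(Q,z)=\mathrm E_{w\sim Q}[l(w,z)]$ and $\hat l(Q)=m^{-1}\sum_i l(Q,z_i)$. The prior is $P=N(0,I)$, which covers every zero-mean Gaussian prior after a linear change of variables. Throughout, $G$ is a standard Gaussian vector, $\mathrm H$ is differential entropy, $\mathrm I$ is mutual information, and $C,c_0$ are positive absolute constants whose values may change. If $X\sim Q$, we abbreviate $\mathrm D[Q\,\|\,P]$ by $\mathrm D[X]$. When this is finite,

$$\mathrm D[X]=\tfrac12\mathrm E|X|^2+\tfrac n2\log2\pi-\mathrm H[X]=\tfrac12|\mathrm EX|^2+\mathrm D[X-\mathrm EX].\tag{1}$$

A posterior is *symmetric* if it is invariant under $w\mapsto2u-w$ for some centre $u$. A *symmetric mixture* is a pair of random vectors $(u,v)$ with the same law as $(u,-v)$. Its *components* are the conditional laws $R_u$ of $u+v$ given $u$, each of which is symmetric. Its *marginal* $\bar R$ is the law of $u+v$, and its *cost* is

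$$J=\mathrm E\,\mathrm D[R_u\,\|\,P]=\tfrac12\mathrm E|u|^2+\mathrm D[v]+\mathrm I[u;v].\tag{2}$$

The last two terms add up to the relative entropy of $\mathrm{law}(u,v)$ with respect to $\mathrm{law}(u)\otimes P$. Hence $J$ is a convex, weakly lower semicontinuous function of $\mathrm{law}(u,v)$. Convexity of relative entropy also gives $\mathrm D[\bar R\,\|\,P]\le J$. Mixtures suffice for the PAC-Bayesian theorem, because some single component always attains a bound as good as the one computed from $\hat l(\bar R)$ and $J$ (see section 1.3).

Earlier work has dealt with skewness in several ways. One can use point-symmetric subsets of version space, the set of $w$ consistent with the sample [11]. One can use Gaussian posteriors, for which [1] gives dimension-dependent rates under assumptions on the data distribution. For log-concave posteriors one can drop symmetry and accept a factor $e$ in place of $2$ [3, 9]. Closest to our question are the correlation inequality of Nakamura and Tsuji [14] and its entropic form due to Courtade [5]. They show that doubling the relative entropy buys symmetry for *convex* losses (lemma 2 below). For the zero-one loss, this loses a factor $e$ in the error, and then only if $Q$ is log-concave. We reduce this factor to $1+\varepsilon$ and allow any $Q$.

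**Theorem 1 (Price of symmetry)** *Let $0<\varepsilon\le1$, and write $d=\mathrm D[Q\,\|\,P]$, which is assumed finite.*

*(a) For every $n$ and every $Q$, there is a symmetric mixture with*

$$l(\bar R,z)\le(1+\varepsilon)\,l(Q,z)\quad\text{for all }z\in\mathbb R^n,\qquad J\le C\,\frac{\log(2/\varepsilon)}{\varepsilon^2}\,d.$$

*(b) For every $n$, every $Q$ and every sample with $g=\hat l(Q)>0$, there is a symmetric mixture with $\hat l(\bar R)\le(1+\varepsilon)g$ and $J\le6d/(\varepsilon\sqrt g)$.*

*(c) For every $g\in(0,1/2]$ and $\varepsilon\le c_0$, there are a dimension $n$, a sample and a posterior $Q$ with $d>0$ and $\hat l(Q)\in[g/2,g]$, such that every symmetric mixture with $\hat l(\bar R)\le(1+\varepsilon)\hat l(Q)$ has $J\ge c_0d/\varepsilon$.*

Part (a) involves no data, so it controls the empirical and the expected Gibbs error at once. Parts (b) and (c) determine the order in $\varepsilon$ at each fixed error level. We do not know the best exponent in (a), only that it lies between $1$ and $2$. The proofs establish existence and do not give efficient algorithms.

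Gaussian components would not do in (a): at finite cost they err on every example with positive probability, while $Q$ need not. A single centre would not do either. Take three unit vectors in the plane which sum to zero, and let $Q$ be $P$ conditioned on making exactly one error. Then $l(Q,z_j)=1/3$ for each $j$. But every centre $u$ has $\langle u,z_j\rangle\le0$ for some $j$, and a posterior symmetric about $u$ errs there with probability at least $1/2$.

The proof of (a) has two steps. First we replace $Q$ by a mixture of version space posteriors (lemma 1). Then we symmetrize each of these (lemma 4). For the second step, we couple the posterior with itself and take the midpoint of the two draws as centre. This centre may carry infinite information, so it has to be blurred. Gaussian noise would create errors on examples where the posterior makes almost none, so we use noise whose tails are controlled by the posterior's own (lemmas 2 and 3).

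We need the following known facts.

- For $f$ of at most linear growth (see [15], equation (6)),
$$\mathrm Ef(X)\le\mathrm D[X]+\log\mathrm Ee^{f(G)}.\tag{3}$$
- If $\mathrm D[Q\,\|\,P]<\infty$, then $T(G)\sim Q$ for the gradient $T$ of a convex function, the *Brenier map*, and $\mathrm E|T(G)-G|^2\le2\mathrm D[Q\,\|\,P]$ by Talagrand's inequality (see [17]). If $dQ/dP$ is log-concave, then $T$ is 1-Lipschitz [4].
- If $f_1,f_2$ are log-concave and $P$-integrable with $\mathrm E[Gf_i(G)]=0$, then ([14], theorem 2.4 and lemma 2.6)
$$\mathrm E[f_1(G)f_2(G)]\ge\mathrm Ef_1(G)\,\mathrm Ef_2(G).\tag{4}$$
- Marginals of log-concave densities are log-concave. A log-concave density $p$ on $\mathbb R$ with mean $a$ has a log-concave distribution function, and $p(a)\ge e^{-1}\sup p$ [8].

For the first step, fix examples $z_1,\dots,z_m$ and positive weights $\nu_i$ summing to one, and write $l_\nu=\sum_i\nu_il(\cdot,z_i)$. For an index set $A$, let $K_A=\{w\mid\langle w,z_i\rangle>0\text{ for all }i\in A\}$. If $K_A$ is nonempty, put $Q_A=P(\cdot\mid K_A)$ and $k_A=\mathrm D[Q_A\,\|\,P]=-\log P(K_A)$.

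**Lemma 1** *Let $g=l_\nu(Q)$. There is a random index set $A$, with $K_A$ nonempty, such that*

$$\mathrm E\,l_\nu(Q_A)\le(1+\varepsilon)g,\qquad\mathrm E\,k_A\le(1+1/\varepsilon)d,$$

*and $\mathrm E|A|\le d/(\varepsilon g)$ if $g>0$.*

If $d=0$, take $A$ empty. If $g=0$, take all indices. Then $Q$ is concentrated on $K_A$, whence $k_A\le d$. In the remaining case we use auxiliary variables in the manner of [6]. Put $\lambda=d/(\varepsilon g)$, draw $w\sim P$, and independently include each $i$ in $A$ with probability $1-e^{-\lambda\nu_i}$. Given $w$, the event $\{w\in K_A\}$ has probability $e^{-\lambda l_\nu(w)}$. By (3),

$$\Gamma:=-\log\Pr\{w\in K_A\}\le\lambda g+d=(1+1/\varepsilon)d=\lambda(1+\varepsilon)g.$$

Now condition on this event. Given $A$, the law of $w$ becomes $Q_A$. The new laws of $A$ and $w$ have densities $e^{\Gamma-k_A}$ and $e^{\Gamma-\lambda l_\nu(w)}$ with respect to the old ones. Since relative entropy is nonnegative, $\mathrm Ek_A\le\Gamma$ and $\lambda\mathrm El_\nu(w)\le\Gamma$. Finally, given $w$, the index $i$ lies in $A$ with probability at most $\lambda\nu_i$, so $\mathrm E|A|\le\lambda$. This proves the lemma.

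The next lemma supplies the noise. It is not new: it is in substance the entropic inequality of [5] for a distribution and its mirror image. We derive the form we need from (4).

**Lemma 2** *If $\mathrm EX=0$ and $\mathrm D[X]<\infty$, there is a random vector $Z$, distributed as $-Z$, with $\mathrm D[Z]\le2\mathrm D[X]$ and $\mathrm EV(Z)\le\mathrm EV(X)$ for all convex Lipschitz $V$.*

We may assume $\mathrm D[X]>0$. Let $\mathcal M$ consist of the laws $R$ symmetric about $0$ with $\mathrm D[R\,\|\,P]\le2\mathrm D[X]$. This set is convex and weakly compact. Second moments are bounded on it, so $R\mapsto\mathrm E_RV$ is continuous there.

Fix $V$ and $\theta>0$. Let $f(w)=e^{-\theta V(w)+\langle y,w\rangle}$, where $y$ minimizes the smooth coercive function $y\mapsto\mathrm Ef(G)$. Then $\mathrm E[Gf(G)]=0$. Applying (4) to $f(w)$ and $f(-w)$, and then (3), we obtain

$$-\log\mathrm Ee^{-\theta V(G)-\theta V(-G)}\le-2\log\mathrm Ef(G)\le2\mathrm D[X]+2\theta\,\mathrm EV(X).$$

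The left side equals $\mathrm D[R\,\|\,P]+2\theta\,\mathrm E_RV$ for the symmetric law $dR\propto e^{-\theta V(w)-\theta V(-w)}dP$. This holds for every $\theta>0$, and $P$ satisfies the constraint defining $\mathcal M$ strictly. Lagrange duality therefore gives $\min_{\mathcal M}\mathrm E_RV\le\mathrm EV(X)$. The difference $\mathrm E_RV-\mathrm EV(X)$ is affine in $R$ and in $V$, so by the minimax theorem one $R\in\mathcal M$ serves for all $V$. This proves the lemma.

We next pass from convex functions to error probabilities. Inequality (5) is due to Kemperman (see [16], chapter 25).

**Lemma 3** *Let $\xi$ have a log-concave density $p$, distribution function $F$ and mean $a$. Let $\zeta$, which may depend on $\xi$ in any way, satisfy $\mathrm EV(a+\zeta)\le\mathrm EV(\xi)$ for all convex Lipschitz $V$. Then for all $y\in\mathbb R$, $s>0$ and $L\ge1$,*

$$\Pr\{a+\zeta\le y\}\le eF(y),\tag{5}$$

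$$\Pr\{\xi+s(a+\zeta/L)\le0\}\le\left(1+2e^3s+e^{3-L}\right)F(0).\tag{6}$$

For $\tau>0$, the choice $V(r)=(y+\tau-r)_+/\tau$ bounds the left side of (5) by $\tau^{-1}\int_{-\infty}^{y+\tau}F(r)\,dr$. If $F(y)=0$, let $\tau\to0$. If $F(y)=1$, there is nothing to prove. Otherwise, log-concavity gives

$$F(r)\le F(y)e^{(r-y)p(y)/F(y)},\tag{7}$$

and $\tau=F(y)/p(y)$ yields (5). The special case $\zeta=0$ shows that $F(a)\ge1/e$.

For (6), put $q=F(0)$ and suppose first that $q\le e^{-2}$. Then $a>0$, and log-concavity at the points $a-La\le0<a$ gives

$$F(a-La)\le q^LF(a)^{1-L}\le q(eq)^{L-1}\le qe^{1-L}.$$

The event in (6) requires $\xi\le0$ or $a+\zeta\le a-La$. By (5), its probability is at most $q+e^{2-L}q$.

Suppose now that $q>e^{-2}$, and let $M=\sup p$. Since $p(a)\ge M/e$, (7) gives $F(a-eL/M)\le e^{-L}$, so that $\Pr\{\zeta/L\le-e/M\}\le e^{1-L}$ by (5). Outside this exceptional event, the event in (6) requires $\xi\le sa_-+se/M$, where $a_-=\max(-a,0)$. An interval of length $se/M$ has probability at most $es$. If $a<0\le r$, then $p\ge\min(p(a),p(r))\ge p(r)/e$ on $[a,r]$, whence $p(r)\le e/|a|$. So the interval $(0,sa_-]$ also has probability at most $es$. The total is at most $q+2es+e^{1-L}$, and (6) follows from $1<e^2q$. This proves the lemma.

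**Lemma 4** *Let $K$ be a nonempty open convex cone, $Q_K=P(\cdot\mid K)$ and $k=-\log P(K)$. There is a symmetric mixture with $l(\bar R,z)\le(1+\varepsilon)l(Q_K,z)$ for all $z$, and $J\le C\varepsilon^{-1}\log(2/\varepsilon)\,k$.*

Choose

$$s=\frac{\varepsilon}{4e^3},\qquad L=3+\log\frac2\varepsilon,\qquad\eta=\frac s{2L}.$$

Let $T$ be the Brenier map of $Q_K$, let $X=T(G)$ and $\mu=\mathrm EX$, and define

$$u_0=\tfrac12\big(T(G)+T(-G)\big),\qquad v=\tfrac12\big(T(G)-T(-G)\big).$$

Let $Z$ be independent of $G$ and be given by lemma 2 for $X-\mu$. By (1), $|\mu|^2\le2k$ and $\mathrm D[Z]\le2k$. Put $Y=u_0+\eta Z$. Using fresh randomness, draw $u_1$ from the conditional law of $u_0$ given $Y$, and set $u=u_1+s\mu$. Changing the sign of $G$ fixes $u_0$ and changes the sign of $v$, so $(u,v)$ is a symmetric mixture.

Consider its errors first. The pairs $(u_1,Y)$ and $(u_0,Y)$ have the same law, so $Z_1=(Y-u_1)/\eta$ is distributed as $Z$. Moreover,

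$$u+v=X+s\mu+\eta(Z-Z_1).$$

For $z\neq0$, let $\xi=\langle X,z\rangle$, $a=\langle\mu,z\rangle$ and $\zeta=\langle Z-Z_1,z\rangle/2$. Both $Z$ and $-Z_1$ have the law from lemma 2, so by convexity $\zeta$ satisfies the hypothesis of lemma 3. Since $\langle u+v,z\rangle=\xi+s(a+\zeta/L)$, (6) gives $l(\bar R,z)\le(1+\varepsilon)l(Q_K,z)$. The case $z=0$ is trivial.

It remains to bound the terms of (2). Both $X$ and $v$ are images of $G$ under Lipschitz gradients of convex functions, with Jacobians $T'(G)$ and $(T'(G)+T'(-G))/2$. These are almost surely positive definite, because $X$ has a density. Such a gradient is injective on the set where its Jacobian is positive definite. The change of variables formula and the concavity of $\log\det$ thus give $\mathrm H[v]\ge\mathrm H[X]$. Together with (1) and $\mathrm E|u_0|^2+\mathrm E|v|^2=\mathrm E|X|^2$, this shows that $\frac12\mathrm E|u_0|^2+\mathrm D[v]\le k$. As $\mathrm Eu_0=\mu$,

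$$\tfrac12\mathrm E|u|^2+\mathrm D[v]\le k+(s+s^2/2)|\mu|^2\le2k.\tag{8}$$

For the mutual information, we first show that $u_0$ has small Gaussian width. Since $T$ is 1-Lipschitz, $w-T(w)=\nabla\Phi(w)$ for a convex $\Phi$ of at most quadratic growth. Since $K$ is a cone, conditioning on it leaves the law of the norm unchanged, and $\mathrm E|X|^2=n$. Therefore

$$\mathrm E\langle\nabla\Phi(G),G\rangle=n-\mathrm E\langle X,G\rangle=\tfrac12\mathrm E|X-G|^2\le k.$$

Let $G'\sim P$ be coupled with $G$ in any way. Convexity gives $\mathrm E\langle\nabla\Phi(G),G'-G\rangle\le\mathrm E[\Phi(G')-\Phi(G)]=0$, hence $\mathrm E\langle\nabla\Phi(G),G'\rangle\le k$. Apply this to the pairs $(\pm G,-G')$ and note that $u_0=-(\nabla\Phi(G)+\nabla\Phi(-G))/2$. We obtain

$$\mathrm E\langle u_0,G'\rangle\le k\quad\text{for every coupling of }u_0\text{ with }G'\sim P.\tag{9}$$

That small width implies small information is a known principle, related to Sudakov's minoration (see [7, 12]). Here a short argument suffices. Let $Y_\tau=\sqrt\tau\,u_0+G'$, where $G'$ is now independent of $(G,Z)$, and let $\mathrm{mmse}(\tau)=\mathrm E|u_0-\mathrm E[u_0\mid Y_\tau]|^2$. Draw $u'$ afresh from the conditional law of $u_0$ given $Y_\tau$. Then $\mathrm E\langle u'-u_0,Y_\tau\rangle=0$, and $u'$ has the law of $u_0$. By (9),

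$$\sqrt\tau\,\mathrm{mmse}(\tau)=\sqrt\tau\,\mathrm E\langle u_0-u',u_0\rangle=\mathrm E\langle u',G'\rangle\le k.$$

The identity $\mathrm I[u_0;Y_\tau]=\frac12\int_0^\tau\mathrm{mmse}(r)\,dr$ of [10] now gives $\mathrm I[u_0;Y_\tau]\le k\sqrt\tau$.

Take $\tau=\eta^{-2}$. The quantity $\mathrm I[u_0;Y\mid Y_\tau]$ is at most the expected relative entropy of the law of $Y$ given $u_0$ with respect to any law depending only on $Y_\tau$. We choose $N(\mathrm E[u_0\mid Y_\tau],\eta^2I)$, for which (1) gives the value $\mathrm D[Z]+\mathrm{mmse}(\tau)/(2\eta^2)$. Since $v\to u_0\to Y\to u$ is a Markov chain,

$$\mathrm I[u;v]\le\mathrm I[u_0;Y]\le\mathrm I[u_0;Y_\tau]+\mathrm I[u_0;Y\mid Y_\tau]\le\frac k\eta+2k+\frac k{2\eta}.$$

Adding (8), we arrive at $J\le(4+12e^3L/\varepsilon)k$, which proves the lemma.

We can now prove theorem 1(a). Given a weighted sample $\nu$, apply lemma 1, and then lemma 4 to each $Q_A$, both with $\varepsilon/3$ in place of $\varepsilon$. Average the resulting laws of $(u,v)$ over $A$. Since $J$ is convex and $(1+\varepsilon/3)^2\le1+\varepsilon$, this is a symmetric mixture with

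$$l_\nu(\bar R)\le(1+\varepsilon)l_\nu(Q),\qquad J\le J_0:=C\varepsilon^{-2}\log(2/\varepsilon)\,d.$$

The laws of symmetric mixtures with $J\le J_0$ form a convex, weakly closed set. It is tight by (2), hence compact. On this set $l(\bar R,z)$ is affine, and it is continuous because every $\bar R$ has a density. By the minimax theorem, a single member satisfies $l_\nu(\bar R)\le(1+\varepsilon)l_\nu(Q)$ for all finitely supported $\nu$, in particular for all point masses. This proves (a).

### 1.1 Arbitrary loss functions

The PAC-Bayesian theorem allows any bounded loss. To preserve all of them at once we need $\bar R=Q$. This is possible, but the price then depends on the dimension.

**Theorem 2** *Every $Q$ on $\mathbb R^n$ with $d=\mathrm D[Q\,\|\,P]<\infty$ is the marginal of a symmetric mixture with*

$$J\le2d+\sqrt{2nd}.$$

*Conversely, for all $n\ge3$ and $d>0$, there is a $Q$ with $\mathrm D[Q\,\|\,P]=d$ for which every symmetric mixture with marginal $Q$ has $J\ge c_0(d+\sqrt{nd})$.*

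The converse is proved in section 1.2. For the upper bound we transport correlated Gaussians, an idea also used in [2]. Assume $d>0$, put $r=\sqrt{2d/n}$, and choose $a,b>0$ with $a^2+b^2=1$ and $a^2/b^2=r$. For independent $U,W\sim P$, let $G_1=aU+bW$ and $G_2=aU-bW$. Let $X_i=T(G_i)$, where $T$ is the Brenier map of $Q$. The pair $(X_1,X_2)$ is exchangeable, so $u=(X_1+X_2)/2$ and $v=(X_1-X_2)/2$ form a symmetric mixture with marginal $Q$.

We have $\mathrm I[X_1;X_2]\le\mathrm I[G_1;G_2]=-n\log(2ab)$. Therefore

$$\mathrm H[u,v]=\mathrm H[X_1,X_2]-n\log2\ge2\mathrm H[X_1]+n\log(ab).$$

Write $\Delta_i=X_i-G_i$, so that $u=aU+(\Delta_1+\Delta_2)/2$. Since $\mathrm E[U\mid G_i]=aG_i$,

$$\mathrm E|u|^2\le a^2n+2a^2\mathrm E\langle G_1,\Delta_1\rangle+\mathrm E|\Delta_1|^2=a^2\mathrm E|X_1|^2+b^2\mathrm E|\Delta_1|^2.$$

Here $\mathrm E|\Delta_1|^2\le2d$. Comparison with $N(0,a^2I)$ gives $\mathrm H[u]\le\frac n2\log(2\pi a^2)+\frac12\mathrm E|X_1|^2+d/r$. Altogether,

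$$J=\tfrac12\mathrm E|X_1|^2+\tfrac n2\log2\pi-\mathrm H[u,v]+\mathrm H[u]\le2d+\frac dr+\frac n2\log(1+r)\le2d+\sqrt{2nd}.$$

Theorem 1(b) follows. Apply lemma 1 with equal weights. Each $Q_A$ is the product of a distribution on the span of $\{z_i\mid i\in A\}$ and a standard Gaussian on the orthogonal complement. Applying theorem 2 to the first factor, we write $Q_A$ as the marginal of a symmetric mixture of cost at most $2k_A+\sqrt{2|A|k_A}$. By the Cauchy-Schwarz inequality, the average over $A$ is at most $4d/\varepsilon+2d/(\varepsilon\sqrt g)\le6d/(\varepsilon\sqrt g)$.

### 1.2 Lower bounds

Both lower bounds rest on one effect. A skew posterior can shift the mean of a third-order statistic by an amount of order $\beta$ at a cost of order $\beta^2$, while a symmetric one has to pay order $\beta$. For $y\in\mathbb R^3\setminus\{0\}$, let $\psi(y)=y_1y_2y_3/|y|^3$, and put $\psi(0)=0$ and $\sigma^2=\mathrm E\psi(G)^2$. For $n\ge3N$, group $3N$ coordinates of $w$ into blocks $w^{(j)}\in\mathbb R^3$, and let $\Psi(w)=N^{-1}\sum_j\psi(w^{(j)})$.

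**Lemma 5** *There is an absolute constant $\theta>0$ such that every symmetric mixture has $J\ge\theta N\,\mathrm E_{\bar R}\Psi$.*

For $a\in\mathbb R^3$, let $\psi_a(y)=(\psi(a+y)+\psi(a-y))/2$. The function $a\mapsto\mathrm E\psi_a(G)=\mathrm E\psi(a+G)$ has bounded second derivatives and is odd in each coordinate. So it vanishes at $0$ together with its gradient, and $|\mathrm E\psi_a(G)|\le C|a|^2$. Since $\psi$ is odd, we also have almost surely

$$\psi_a(G)=\tfrac12\int_{-1}^1\langle a,\nabla\psi(G+ra)\rangle\,dr.$$

Now $|\nabla\psi(y)|\le C/|y|$, and $\sup_y\mathrm E|G+y|^{-2}<\infty$ in three dimensions. Thus $\mathrm E\psi_a(G)^2\le C|a|^2$. Using $e^r\le1+r+r^2$ for $|r|\le1$, we find $\theta>0$ with $\log\mathrm Ee^{\theta\psi_a(G)}\le|a|^2/2$ for all $a$.

Let $R$ be the law of $u+v$, with $u$ fixed and $v$ symmetric about $0$. By (3) and (1),

$$\theta N\,\mathrm E_R\Psi=\theta\,\mathrm E\sum_j\psi_{u^{(j)}}(v^{(j)})\le\mathrm D[v]+\tfrac12|u|^2=\mathrm D[R\,\|\,P].$$

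Averaging over components proves the lemma.

For $0<\beta\le1$, let $Q^\beta$ have density $\prod_j(1+\beta\psi(w^{(j)}))$ with respect to $P$. Then, using $\log(1+r)\le r$,

$$\mathrm E_{Q^\beta}\Psi=\beta\sigma^2,\qquad\mathrm D[Q^\beta\,\|\,P]\le N\beta^2\sigma^2.$$

For theorem 2, take $N=\lfloor n/3\rfloor$. As $\beta$ varies, $d=\mathrm D[Q^\beta\,\|\,P]$ takes every value in $(0,c_0n]$, and lemma 5 gives $J\ge\theta N\beta\sigma^2\ge\theta\sigma\sqrt{Nd}$. We always have $J\ge d$, which also settles the case $d>c_0n$. This completes the proof of theorem 2.

For theorem 1(c), we realize $\Psi$ by a classification problem. Let $z$ have density $1-z_1z_2z_3$ with respect to the uniform distribution on the unit sphere of $\mathbb R^3$. The function $z_1z_2z_3$ is a spherical harmonic of degree three, and $\int_0^1\frac12(5r^3-3r)\,dr=-1/8$. By the Funk-Hecke formula, $\mathrm E\operatorname{sgn}\langle y,z\rangle=\psi(y)/8$.

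Now let $n=3N+1$, and call the extra coordinate $w_0$. With probability $2g$, place such a $z$ in a uniformly chosen block. Otherwise, let the example be the unit vector of the extra coordinate. For almost every $w$, the expected loss is

$$l(w)=(1-2g)\mathbf 1\{w_0\le0\}+g\big(1-\Psi(w)/8\big).$$

Halfspaces form a VC class, so there is a finite sample with $\sup_w|\hat l(w)-l(w)|\le\varepsilon g/3$.

Let $\varepsilon\le\sigma^2/32$ and $\beta=32\varepsilon/\sigma^2$, and let $Q$ be $Q^\beta$ conditioned on $w_0>0$. Then $\mathrm E_Ql=g(1-4\varepsilon)$, so $\hat l(Q)\in[g/2,g]$. For large $N$ we have $d\le N\beta^2\sigma^2+\log2\le2N\beta^2\sigma^2$.

Consider a symmetric mixture of finite cost with $\hat l(\bar R)\le(1+\varepsilon)\hat l(Q)$. It satisfies $\mathrm E_{\bar R}l\le g(1-2\varepsilon)$, which forces $\mathrm E_{\bar R}\Psi\ge16\varepsilon$. By lemma 5,

$$J\ge16\,\theta N\varepsilon\ge\frac{\theta\sigma^2}{128\,\varepsilon}\,d.$$

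All parts of theorem 1 are now proved.

### 1.3 Bayes classifiers

We return to the bound itself. Fix $\delta\in(0,1)$, and let $\mathrm D_{\mathrm{Ber}}$ be the relative entropy between Bernoulli distributions. Define

$$\rho(Q)=\frac{\mathrm D[Q\,\|\,P]+\log((m+1)/\delta)}m,\qquad b(q,\rho)=\sup\{p\in[0,1]\mid\mathrm D_{\mathrm{Ber}}[q\,\|\,p]\le\rho\},$$

and $B(Q)=b(\hat l(Q),\rho(Q))$. With probability at least $1-\delta$ over an i.i.d. sample, $B(Q)$ bounds the expected Gibbs error of all $Q$ simultaneously [15].

**Corollary 1** *For every sample and every $Q$ with $\mathrm D[Q\,\|\,P]<\infty$, there is a single symmetric posterior $R$ with*

$$B(R)\le(e+2)\,B(Q).$$

*For every $\varepsilon\in(0,1]$, there is also one with*

$$B(R)\le(1+\varepsilon)\,\hat l(Q)+C\varepsilon^{-3}\log(2/\varepsilon)\,\rho(Q).$$

Put $b(q,\rho)=1$ for $q>1$. Then $b$ is nondecreasing in both arguments, and it is concave because $\mathrm D_{\mathrm{Ber}}$ is jointly convex. By Jensen's inequality, every mixture has a component whose bound is at most $b$ evaluated at the averages of $\hat l$ and $\rho$.

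For the first claim, apply lemma 1 with $\varepsilon=2/e$. Replace each $Q_A$ by the law of $\mu_A+Z_A$, where $\mu_A$ is its mean and $Z_A$ is given by lemma 2 for its centred version. This multiplies the relative entropy by at most $2$ and, by (5), the error by at most $e$. Both averages are then at most $e+2$ times their values for $Q$. Concavity and $b(0,0)=0$ give $b(\kappa q,\kappa\rho)\le\kappa\,b(q,\rho)$ for $\kappa\ge1$, and the claim follows.

For the second claim, the inequality $\mathrm D_{\mathrm{Ber}}[q\,\|\,p]\ge(p-q)^2/(2p)$ for $p\ge q$ gives

$$b(q,\rho)\le q+\sqrt{2q\rho}+2\rho\le(1+\varepsilon)q+3\rho/\varepsilon.$$

Combine this with theorem 1(a), using $\varepsilon/3$ in both. This proves the corollary.

With confidence $1-\delta$, the Bayes classifier of $R$, which in general differs from that of $Q$, has error at most $2B(R)$. The corollary also holds for every zero-mean Gaussian process prior. The empirical error depends only on the process values at the $m$ inputs, and restricting $Q$ to these values does not increase its relative entropy. We construct $R$ there and extend it by the conditional prior, which preserves symmetry and relative entropy. For every kernel and every sample, the best bound over symmetric posteriors is therefore within a factor $e+2$ of the best bound over all posteriors.
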